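# Choosing Among Private Linear Mechanisms without a Common Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst with a fixed privacy budget often wants the data to determine which of several linear Gaussian mechanisms is run. Xiao, Wang, Zhang and Kifer showed that this choice is free when it is based on the *common mechanism*, the information that all candidates share. We ask whether a free choice has to rest on shared information, and how good a free choice can be.

Call a choice *zero-waste* if the output has exactly the likelihood of the chosen mechanism. Every such choice is automatically private. We show that it can be far better informed than the common mechanism. With one default mechanism and $k$ alternatives, each costing at most $\rho$, there are zero-waste decisions that no fully adaptive sequence of linear Gaussian queries can reproduce without a budget of $\Omega(\sqrt k\,\rho)$. This is tight. For every set of candidates, the decision to keep or leave the default can be reproduced at cost $O(\sqrt k\,\rho)$. For two candidates, the matrix geometric mean of their privacy cost matrices suffices. We also characterize the decision rules that are free for large populations.

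## 1 Introduction

Suppose an agency publishes $k$ noisy tables and can afford to publish one of them with much less noise. It would like to give the extra accuracy to a table that has departed from last year's public values, if there is one. Its menu consists of a default mechanism $\mathcal M_0$, in which all tables are coarse, and alternatives $\mathcal M_1,\dots,\mathcal M_k$, in which one table is fine.

The method of Xiao et al. [21] makes this choice at no cost. It first releases what all candidates have in common, here the coarse tables, and decides from those. It then completes the chosen mechanism with a residual mechanism. Deciding from anything more accurate seems to require paying for information that will not be published.

That intuition is wrong. The curator can inspect a fine noisy table, find it unremarkable, replace it by a coarse one, and erase the original. If the test and the replacement are matched correctly, the output, including the decision, has exactly the likelihood of the coarse table. The budget for the inspection is refunded in full, and the curator moves to the next table.

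This paper determines how much such choices are worth. Our contributions are as follows.

- We define *zero-waste selectors* and show that they inherit the privacy guarantee of the menu (Theorem 3.3).
- We characterize the rules that selectors can follow for large populations (Theorem 5.1). Useful rules exist even when the common mechanism is empty.
- We give a general algorithm that inspects and erases (Algorithm 1).
- We bound the power of every selector by a matrix geometric mean (Theorem 6.1). Consequently, the decision to keep the default is worth at most $O(\sqrt k)$ times the budget.
- Our main result is a matching $\Omega(\sqrt k)$ lower bound on a menu of one-way marginals (Theorem 6.3). It holds against arbitrary, fully adaptive linear Gaussian queries with per-record accounting, even if they spend their whole budget on the decision.

Section 2 gives background and Section 3 states the problem. Section 4 discusses related work. Section 5 constructs selectors, Section 6 measures their power, and Section 7 concludes. The proofs are in the appendices.

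## 2 Notation and Background

A dataset over $D$ record types is a vector $x$ of counts. Neighboring datasets differ by 1 in one coordinate. Linear Gaussian mechanisms are defined for every $x\in\mathbb R^D$, and we require the same of all mechanisms in this paper.

| Symbol | Meaning |
|---|---|
| $Z,\zeta$ | standard Gaussian vectors |
| $\phi_\Sigma,\ \phi_s$ | densities of $N(0,\Sigma)$ and $N(0,s\,\mathrm{Id})$ |
| $P_sw$ | the convolution $\phi_s*w$ of a function or measure $w$ |
| $\lvert\cdot\rvert,\ \lVert\cdot\rVert$ | Euclidean (or Frobenius) norm and operator norm |
| $\preceq,\ \dagger$ | Loewner order and pseudoinverse |
| $\mathbb P_x,\ \mathrm{TV}$ | output law on data $x$ and total variation distance |

### 2.1 Linear Gaussian Mechanisms

After standardization [21], a linear Gaussian mechanism returns $Bx+Z$, where $B$ has linearly independent rows. Up to equivalence it is determined by its *privacy cost matrix* $C=B^TB$, and we denote it by $\mathcal M[C]$. Its *cost* is its zCDP parameter [5],
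$$\rho(C)=\tfrac12\max_a C_{aa}.$$
A mechanism is *answerable* from another if it is a randomized postprocessing of it.

### 2.2 Sequential Procedures

A *sequential procedure* runs finitely many linear Gaussian mechanisms. It chooses each one using its own randomness and the earlier answers. Let $\omega$ be its transcript and $C(\omega)$ the sum of the cost matrices used. The procedure has *budget* $\rho'$ if $\rho(C(\omega))\le\rho'$ always. This per-record accounting is more permissive than adding up the costs of the rounds.

Multiplying the likelihood ratios of the rounds gives
$$\mathbb P_x(d\omega)=\exp\!\big(h(\omega)\cdot x-\tfrac12x^TC(\omega)x\big)\,\mathbb P_0(d\omega)\qquad\text{for all }x\in\mathbb R^D.\tag{1}$$
We say that any mechanism satisfying (1), with $C(\omega)\succeq0$, has *Gaussian likelihood*.

### 2.3 Standard Tools

We use the following facts. See [4] for (F2) and (F3), and [9, Theorem IV.6] for (F4).

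- **(F1) Completeness.** If $\mathbb Ef(u+Z)=0$ for all $u$, then $f=0$ almost everywhere.
- **(F2) Gaussian concentration.** We have $\operatorname{Var}f(Z)\le\mathbb E|\nabla f(Z)|^2$. If $f$ is $\ell$-Lipschitz, then $\Pr(|f(Z)-\mathbb Ef(Z)|>b)\le2e^{-b^2/(2\ell^2)}$.
- **(F3) Hermite expansion.** The Hermite polynomials $\mathrm{He}_\alpha$ form an orthogonal basis for the standard Gaussian measure, with squared norms $\alpha!$. For $f,g$ of at most polynomial growth,
$$\mathbb E(fg)(u+\sqrt sZ)=\sum_\alpha \frac{s^{|\alpha|}}{\alpha!}\,\partial^\alpha P_sf(u)\,\partial^\alpha P_sg(u).$$
- **(F4) Pringsheim's theorem.** A power series with nonnegative coefficients and radius of convergence $R\in(0,\infty)$ is singular at $R$.

## 3 Problem Definition and Solution Overview

Fix a menu of standardized mechanisms $\mathcal M_i(x)=B_ix+Z$ for $i=0,\dots,k$. Their cost matrices are $C_i$, and $\rho(C_i)\le\rho$.

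### 3.1 Zero-Waste Selectors

**Definition 3.1.** A *zero-waste selector*, or *selector*, outputs an index $I$ and a vector $Y$ such that
$$\mathbb P_x(I=i,\ Y\in dy)=\phi_1(y-B_ix)\,\nu_i(dy)\qquad\text{for all }x\in\mathbb R^D,$$
where the nonnegative measures $\nu_i$ do not depend on $x$. We write $p_i(x)=\mathbb P_x(I=i)$.

Under every prior, the posterior after seeing $(i,y)$ is then the same as if $\mathcal M_i$ had been fixed in advance and had returned $y$.

The workflow of [21] is a selector in which $\nu_i$ has a density at most 1. That density is the probability of choosing $i$ given the recreated output $y$. Definition 3.1 drops this bound. In both cases, conditioning on the choice changes the law of $Y$ but preserves the likelihood.

### 3.2 Privacy and Accuracy

**Lemma 3.2.** *Consider a mechanism with Gaussian likelihood.*

1. *If $C(\omega)\preceq\bar C$ always, then it is answerable from $\mathcal M[\bar C]$.*
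2. *If it outputs an index $I$ with $C(\omega)\preceq C_I$ always, then it can be completed to a selector that makes the same choice.*

**Theorem 3.3.** *Every selector has the following properties.*

1. *Let $c_a=\max_i(C_i)_{aa}$. For each $x$, the family $(\mathbb P_{x+se_a})_{s\in\mathbb R}$ is a postprocessing of $(N(s\sqrt{c_a},1))_{s\in\mathbb R}$. Hence the selector satisfies $\rho$-zCDP and $\sqrt{2\rho}$-Gaussian differential privacy [7]. Record type $a$ has personal zCDP parameter at most $c_a/2$.*
2. *For each $i$, unit vector $u$ and $b>0$, we have $\mathbb P_x\big(I=i,\ u\cdot(Y-B_ix)>b\big)\le e^{-b^2/2}$.*

### 3.3 Problem Statement

We ask two questions.

1. Which decision rules can a selector follow?
2. How much budget does a sequential procedure need to reproduce a decision that a selector makes for free?

A decision based on a common mechanism can be reproduced with budget $\rho$. By Lemma 3.2 with $\bar C=\sum_iC_i$, any selector can be reproduced with budget $(k+1)\rho$. For the decision whether $I=0$, we show that the worst case is $\Theta(\sqrt k\,\rho)$.

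## 4 Related Work

The closest work is Xiao et al. [21], which introduced common and residual mechanisms. Noise reduction [13, 20] chooses among noise levels for one query, and Whitehouse et al. [20] also define it by a likelihood condition. For linear queries with Gaussian noise, these methods are sequential procedures.

Smith and Thakurta [19] and Koskela et al. [12] proved that fully adaptive Gaussian composition has no privacy overhead. Regehr et al. [16] develop a general theory of residual budgets. Our proof of Lemma 3.2 uses the related idea of padding a transcript with a residual, but it does not require the transcript to have been generated sequentially.

Kolchinsky [11] shows that, under a Gaussian prior, a Gaussian channel maximizes mutual information among the common postprocessings of Gaussian channels. The decision made by a selector need not be a common postprocessing at all.

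Definition 3.1 is Rubin's ignorability [18] applied to the choice of a mechanism. Robins and Gill [17] showed that ignorable patterns of missing data need not arise sequentially. The gap between subcube partitions and decision trees [1] is a Boolean counterpart. Theorem 5.1 brings this known phenomenon to privacy. The $\sqrt k$ gap has a different source, namely densities of $\nu_i$ that exceed 1.

The exponential mechanism and the sparse vector technique [8] select using nonlinear scores and a separate budget. Algorithm 1 shares the scanning structure of the latter. Leeman and Manurangsi [14] select using nonlinear queries with Gaussian noise. Our lower bound does not apply to these nonlinear methods. Asi et al. [3] prove lower bounds for selection from noisy sums. Our separation is between noisy sums and a mechanism whose likelihood is itself that of noisy sums.

Our upper bound is guided by the block-matrix characterization of the geometric mean [2]. Our lower bound adapts the proof that random projections look Gaussian [6, 15], so that it holds for all Gaussian posteriors at once.

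## 5 Algorithms

### 5.1 Rules That Certify Themselves

A Borel rule $r:\mathbb R^D\to\{0,\dots,k\}$ is *free for large populations* if there are selectors $\mathcal S_n$ such that, for almost every $x$, $\mathcal S_n(nx)$ chooses $r(x)$ with probability tending to 1.

**Theorem 5.1.** *A rule $r$ is free for large populations if and only if, for each $i$, the indicator of $\{r(x)=i\}$ agrees almost everywhere with a Borel function of $B_ix$.*

So the chosen analysis only has to confirm that it was the right one. The algorithm applies $r$ to a noisy histogram, releases the chosen queries of that histogram, erases the rest, and runs a residual mechanism.

**Example 5.2.** Each record ranks $k\ge3$ candidates. Let $\mathcal M_i$ report the head-to-head margins of candidate $i$, and let $\mathcal M_0$ report all margins, each at cost $\rho$. The rule chooses the candidate who beats all others, and chooses 0 if there is none. Theorem 5.1 shows that this rule is free.

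The margins are linearly independent queries, since swapping adjacent candidates in a ranking changes only one of them. A nonzero query therefore lies in the row space of at most two of $B_1,\dots,B_k$, so the common mechanism is empty. Moreover, a sequential procedure with $C(\omega)\preceq C_I$ rules out all but two candidates with its first nonzero query. It finds a uniformly random winner with probability at most $2/k$, however large the population.

### 5.2 Inspecting and Erasing

Let $Qx=(\theta_1,\dots,\theta_k)$ consist of $k$ tables in $\mathbb R^d$, where $Q$ has independent rows. Fix $L>0$. In the *drill-down menu*, $\mathcal M_0$ adds independent noise of variance $L+1$ to every entry. The alternative $\mathcal M_i$ does the same, except that table $i$ gets variance 1.

> **Algorithm 1: InspectAndErase**
>
> **Input:** a nonnegative measure $w$ on $\mathbb R^d$ such that $g=P_Lw\le1$ everywhere.
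>
> For $i=1,\dots,k$:
> 1. Draw $u\sim N(\theta_i,\mathrm{Id})$.
> 2. With probability $g(u)$, table $i$ *passes*. Draw $y_i$ from $\phi_L(y-u)\,w(dy)/g(u)$ and erase $u$.
> 3. Otherwise set $y_i=u$, draw $y_j\sim N(\theta_j,(L+1)\mathrm{Id})$ for all $j>i$, and return $(i,y_1,\dots,y_k)$.
>
> If all tables pass, return $(0,y_1,\dots,y_k)$.

**Lemma 5.3.** *After its outputs are rescaled to unit noise, Algorithm 1 is a selector for the drill-down menu. Table $i$, if reached, passes with probability $P_{L+1}w(\theta_i)$.*

**Example 5.4.** Take $k=1$, $L=5d$, and let $w$ be a point mass of size $(2\pi L)^{d/2}$ at the origin. Then $g(u)=e^{-|u|^2/(2L)}$ and
$$p_0=(1+1/L)^{-d/2}\,e^{-|\theta_1|^2/(2(L+1))}.$$
This is at least $0.9$ when $\theta_1=0$ and at most $0.1$ when $|\theta_1|^2\ge5(L+1)$. Any test computed from $\mathcal M_0$ needs $|\theta_1|^2=\Omega(L\sqrt d)$ to achieve these error rates [10]. That includes every common mechanism, linear or not.

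## 6 Making Decisions without the Common Mechanism

### 6.1 The General Case

For a set $J$ of indices, let $p_J=\sum_{i\in J}p_i$.

**Theorem 6.1.** *Let $G\succeq0$ have a range that contains the rows of all $B_i$, and suppose that*
$$\|B_iG^\dagger B_j^T\|\le1\qquad\text{for all }i\in J,\ j\notin J.\tag{2}$$
*For every selector there is a function $f$ such that, for all $x$, the estimate $f(\mathcal M[G](x))$ has mean $p_J(x)$ and variance at most $p_J(x)(1-p_J(x))$.*

Thus $\mathcal M[G]$ estimates the probability of the decision at least as well as the decision itself does.

**Corollary 6.2.** *Fix a selector and an integer $n\ge1$.*

1. *For two mechanisms with invertible cost matrices, (2) holds for the geometric mean $G=C_0^{1/2}(C_0^{-1/2}C_1C_0^{-1/2})^{1/2}C_0^{1/2}$.*
2. *For any menu, one linear Gaussian mechanism of cost at most $n\sqrt k\,\rho$ can be postprocessed into a bit whose mean is within $1/(2\sqrt n)$ of $p_0(x)$ for every $x$.*
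3. *For the drill-down menu, $G=Q^TQ/\sqrt{L+1}$ satisfies (2) for every $J$. From $\mathcal M[nG]$ one can estimate the vector $(p_0,\dots,p_k)$ with expected squared error at most $1/n$.*

### 6.2 Nested Analyses

We now show that $\sqrt k$ cannot be improved. Let records lie in $\{\pm1\}^{kd}$, and let the column of $Q$ for record $a$ be $\sqrt{\rho/d}\;a$. The tables are then scaled one-way marginals of $k$ groups of $d$ binary attributes. Take the drill-down menu with $L=k$. Each mechanism costs at most $\frac\rho2\big(1+\frac{k-1}{k+1}\big)\le\rho$.

**Theorem 6.3.** *For every sufficiently large $k$ there is a $d$ with the following property. For every $\rho>0$, there are a selector for this menu and distributions $\Pi_0,\dots,\Pi_k$ on nonnegative data vectors such that:*

1. *Under $\Pi_i$, the selector chooses $i$ with probability at least $0.9$, for each $i=0,\dots,k$.*
2. *If a sequential procedure has budget $10^{-4}\sqrt k\,\rho$, and $\mathcal T_i$ is the law of its transcript under $\Pi_i$, then*
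$$\frac1k\sum_{i=1}^k\mathrm{TV}(\mathcal T_0,\mathcal T_i)\le0.1.$$

*For all sufficiently small $\rho$, depending on $k$, the data vectors can be taken to be integer counts.*

Such a procedure distinguishes $\Pi_0$ from the average of the other $\Pi_i$ with accuracy at most $0.55$. It identifies a uniformly random $i\ge1$ with probability at most $0.1+1/k$. Its queries may be arbitrary linear queries of $x$, including ones outside the span of the marginals. By Lemma 3.2, the theorem also holds if every mechanism in the menu is scaled up to cost exactly $\rho$.

The theorem follows from a statement about one table. Let $\gamma=N(0,\mathrm{Id}_d)$ and $\varepsilon=1/(100\sqrt k)$.

**Proposition 6.4.** *For every sufficiently large $k$, and all $d$ sufficiently large in terms of $k$, there are a function $w\ge0$ and a probability measure $\pi$ on $\mathbb R^d$ such that:*

- *(a) $P_kw\le1$ everywhere.*
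- *(b) $\int P_{k+1}w\,d\gamma\ge1-0.02/k$.*
- *(c) $\int P_{k+1}w\,d\pi\le0.02$.*
- *(d) If a mechanism with input $\theta\in\mathbb R^d$ has Gaussian likelihood and $\operatorname{tr}C(\omega)\le\varepsilon d$ always, then its output laws under $\theta\sim\gamma$ and $\theta\sim\pi$ are within total variation $0.02$.*

The construction runs the test of Example 5.4 on random polynomials of $\theta$ of degree $t\approx\ln k$. Under $\pi$, these polynomials have inflated variance. Adaptive queries can exploit the linear and quadratic parts of a polynomial around the posterior mean. We show that the remaining part acts as Gaussian noise under every relevant posterior. Losing two degrees out of $\ln k$ costs only a constant factor.

## 7 Conclusions

A choice among linear Gaussian mechanisms can be free without being based on their shared information. The decision between a default and $k$ alternatives can be worth $\Theta(\sqrt k)$ times the entire budget, measured in adaptive linear Gaussian queries.

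Two questions remain. First, Theorem 6.3 is an existence result with a very large $d$, and we do not know how much of the gain survives for tables of practical size. Second, for the whole index $I$, the factor $\sqrt k$ is tight on the menu of Section 6.2, but for arbitrary menus we only place the worst case between $\Omega(\sqrt k)$ and $k+1$.

## A Proofs from Section 3

**Proof of Lemma 3.2.** For part 1, put $\Delta=\bar C-C(\omega)$. Given $\omega$, draw $h'\sim N(\Delta x,\Delta)$, and let $H=h(\omega)+h'$. Relative to $x=0$, the pair $(\omega,h')$ has likelihood ratio
$$\exp\big(H\cdot x-\tfrac12x^T\bar Cx\big).$$
This integrates to 1 for every $x$, so $H\sim N(0,\bar C)$ when $x=0$. Hence $H\sim N(\bar Cx,\bar C)$ in general, and $H$ is answerable from $\mathcal M[\bar C]$. The likelihood ratio depends only on $H$, so the law of $\omega$ given $H$ does not depend on $x$. Sampling from that law is the required postprocessing.

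For part 2, do the same with $\Delta=C_I-C(\omega)$. If $B_iv=0$, then $\mathbb E_0[e^{sH\cdot v};I=i]\le1$ for all real $s$. So $H\cdot v=0$ almost surely on $\{I=i\}$, and there is a unique $Y$ with $B_I^TY=H$. The likelihood ratio of $(I,Y)$ at $(i,y)$ is $\phi_1(y-B_ix)/\phi_1(y)$, which gives Definition 3.1. ∎

**Proof of Theorem 3.3.** As a family indexed by $s$, $\mathbb P_{x+se_a}$ has Gaussian likelihood with scalar cost matrix $(C_I)_{aa}\le c_a$. Lemma 3.2 gives part 1.

For part 2, choose $x'$ with $B_ix'=B_ix+bu$. Then
$$\mathbb E_x\big[e^{bu\cdot(Y-B_ix)-b^2/2};\,I=i\big]=p_i(x')\le1.$$
Markov's inequality finishes the proof. ∎

## B Proofs from Section 5

**Proof of Theorem 5.1.** The probability that $\mathcal S_n(nx)$ chooses $i$ is a Borel function of $B_ix$. So is its limit superior in $n$, which proves necessity.

Conversely, suppose $\mathbf 1[r(x)=i]=f_i(B_ix)$ almost everywhere. Choose $\sigma$ with $\sigma^2B_iB_i^T\succeq\mathrm{Id}$ for all $i$. On input $x$, draw $u=x+\sigma Z$ and output $I=r(u/n)$ together with $B_Iu$. The density of the output at $(i,v)$ is
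$$f_i(v/n)\,\phi_{\sigma^2B_iB_i^T}(v-B_ix).$$
This is a Gaussian likelihood with cost matrix $B_i^T(\sigma^2B_iB_i^T)^{-1}B_i\preceq C_i$. Lemma 3.2 completes it to a selector. On input $nx$ it chooses $r(x+\sigma Z/n)$. By the Lebesgue differentiation theorem, for almost every $x$ this equals $r(x)$ with probability tending to 1. ∎

**Proof of Lemma 5.3.** Suppose table $i$ is reached. The probability that it passes with $y_i\in dy$ is
$$\Big(\int\phi_1(u-\theta_i)\,\phi_L(y-u)\,du\Big)\,w(dy)=\phi_{L+1}(y-\theta_i)\,w(dy).$$
The probability that it fails with $y_i\in dy$ is $\phi_1(y-\theta_i)(1-g(y))\,dy$. Multiplying over the tables gives the density of the chosen mechanism times a measure that does not depend on $x$. ∎

## C Proofs from Section 6

### C.1 The Upper Bound

**Proof of Theorem 6.1.** Write $G=B^TB$, where $B$ has independent rows. Put $\xi=Bx$ and $A_i=B_iB^\dagger$. Then $\mathcal M[G]$ returns $\xi+Z$, and
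$$B_ix=A_i\xi,\qquad A_iA_j^T=B_iG^\dagger B_j^T.$$
Regard $p_i$ as a function of $\xi$. Since $A_i$ is onto and $p_i\le1$, the mass that $\nu_i$ gives to a unit ball is uniformly bounded. In particular, $p_i$ is entire.

Fix $\xi$ and define
$$K_{ij}(s)=\sum_\alpha\frac{s^{|\alpha|}}{\alpha!}\,\partial^\alpha p_i(\xi)\,\partial^\alpha p_j(\xi).$$
For small $s>0$, the function $f_i(z)=\int\phi_{\mathrm{Id}-sA_iA_i^T}(y-A_iz)\,\nu_i(dy)$ is bounded, and $P_sf_i=p_i$. By (F3) and Tonelli's theorem,
$$K_{ij}(s)=\mathbb E(f_if_j)(\xi+\sqrt sZ)=\iint\phi_{V(s)}(y-A_i\xi,\ y'-A_j\xi)\,\nu_i(dy)\,\nu_j(dy'),\tag{3}$$
where
$$V(s)=\begin{pmatrix}\mathrm{Id}&sA_iA_j^T\\ sA_jA_i^T&\mathrm{Id}\end{pmatrix}.$$

Let $i\in J$ and $j\notin J$. By (2), $V(s)$ is positive definite for $-1<s<1$. In a complex neighborhood of each such $s$, the real part of $V(s)^{-1}$ is uniformly positive definite. Together with the bound on the mass of unit balls, this shows that the integral in (3) is analytic on $(-1,1)$. It is also nonnegative there.

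Since $\sum_jp_j=1$, for small $s>0$ we have
$$\sum_\alpha\frac{s^{|\alpha|}}{\alpha!}\big(\partial^\alpha p_J(\xi)\big)^2=p_J(\xi)-\sum_{i\in J,\ j\notin J}K_{ij}(s).$$
The left side has nonnegative coefficients, and the right side continues analytically along $[0,1)$ by (3). By (F4), the left side converges on $[0,1)$. There it equals the continuation, so it is at most $p_J(\xi)$. Letting $s\uparrow1$ gives
$$\sum_\alpha\frac{(\partial^\alpha p_J(\xi))^2}{\alpha!}\le p_J(\xi).\tag{4}$$

Now define $f^\xi(z)=\sum_\alpha\partial^\alpha p_J(\xi)\,\mathrm{He}_\alpha(z-\xi)/\alpha!$. By (4), this converges in $L^2(N(\xi,\mathrm{Id}))$ and has second moment at most $p_J(\xi)$. Gaussian shifts have square-integrable likelihood ratios, so for every $\xi'$ we may integrate term by term:
$$\mathbb Ef^\xi(\xi'+Z)=\sum_\alpha\partial^\alpha p_J(\xi)\frac{(\xi'-\xi)^\alpha}{\alpha!}=p_J(\xi').$$
By (F1), each $f^\xi$ agrees almost everywhere with $f^0$. Take $f=f^0$. ∎

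**Proof of Corollary 6.2.** For part 1, the geometric mean satisfies $G^{-1}C_1G^{-1}=C_0^{-1}$. Hence $B_0G^{-1}B_1^T$ is orthogonal.

For part 2, take
$$G=\tfrac12\Big(\sqrt k\,C_0+\tfrac1{\sqrt k}\sum_{j\ge1}C_j\Big),$$
whose cost is at most $\sqrt k\,\rho$. In the notation above, stack $k^{1/4}A_0$ on top of $k^{-1/4}A_j$ to form a matrix $R$. Then $R^TR\preceq2\,\mathrm{Id}$, so $\|RR^T-\mathrm{Id}\|\le1$. The off-diagonal block $A_0A_j^T$ therefore has norm at most 1, which is (2) for $J=\{0\}$.

Running $\mathcal M[G]$ independently $n$ times is equivalent to running $\mathcal M[nG]$. The average of the $n$ estimates has variance at most $1/(4n)$. Clip it to $[0,1]$ and output a bit with that mean.

For part 3, we have $B_i=S_iQ$, where $S_i$ is diagonal with entries 1 on table $i$ and $(L+1)^{-1/2}$ elsewhere. For $i\ne j$, the matrix $B_iG^\dagger B_j^T=\sqrt{L+1}\,S_iS_j$ has norm at most 1. The variances of the averaged estimates sum to at most $\sum_ip_i/n=1/n$. ∎

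### C.2 Random Polynomials under All Gaussian Posteriors

For a Gaussian measure $\beta=N(\mu,\Gamma)$ on $\mathbb R^d$, put
$$q_\beta=|\mu|^2/d,\qquad n_\beta=(|\mu|^2+\operatorname{tr}\Gamma)/d.$$
Call $\beta$ *admissible* if $q_\beta\le1$ and $\Gamma\preceq\mathrm{Id}$.

**Lemma C.1.** *Fix integers $t\ge3$ and $m\ge1$, a number $c_0\in(0,1)$, and a countable family $\mathcal F$ of bounded Lipschitz functions on $\mathbb R^m$. There are polynomial maps $\chi=\chi_d:\mathbb R^d\to\mathbb R^m$ with the following properties as $d\to\infty$.*

1. *If $\theta,z$ are jointly Gaussian standard vectors with cross-covariance $c_0\mathrm{Id}$, then $(\chi(\theta),\chi(z))$ converges in law to jointly Gaussian standard vectors with cross-covariance $c_0^t\,\mathrm{Id}$.*
2. *To each admissible $\beta$ one can measurably attach a number $s_\beta\ge0$ and a random vector $U_\beta$ such that, for each $F\in\mathcal F$ and uniformly in $\beta$,*
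$$\int F(\chi)\,d\beta=\mathbb E\,P_{s_\beta}F(U_\beta)+o(1),\qquad s_\beta\ge n_\beta^t-t^4q_\beta^{t-2}-o(1).$$

**Proof.** Implied constants may depend on $t,m,F$, but not on $d$ or $\beta$. Let $\Theta_j=(\theta/\sqrt d)^{\otimes j}$ and $\Theta=\Theta_t$. For each $d$, let $A$ be an $m\times d^t$ matrix of independent standard Gaussians, and put $\chi(\theta)=A\Theta$. We show that almost every sequence of such matrices works. We begin with part 2.

Write $\theta=\mu+RZ$ with $R=\Gamma^{1/2}$. Every fixed moment of $|\theta|/\sqrt d$ is $O(1)$. Derivatives below are with respect to $Z$. Let
$$\Lambda=\mathbb E\Theta+(\mathbb E\nabla\Theta)Z+\tfrac12(\mathbb E\nabla^2\Theta)(Z\otimes Z-\mathrm{Id})$$
be the part of $\Theta$ of Hermite degree at most 2. Set
$$X=\Theta-\Lambda,\qquad s_\beta=\mathbb E|X|^2,\qquad U_\beta=A\Lambda.$$

The derivative $\nabla^j\Theta$ is a sum of at most $t^j$ terms. Up to the order of the factors, each is $(R/\sqrt d)^{\otimes j}\otimes\Theta_{t-j}$. View it as a linear map on $(\mathbb R^d)^{\otimes j}$. Since $\|R\|\le1$ and $|R|\le\sqrt d$,
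$$\|\nabla^j\Theta\|\le t^jd^{-j/2}|\Theta_{t-j}|,\qquad|\mathbb E\nabla^j\Theta|\le t^j|\mathbb E\Theta_{t-j}|.\tag{5}$$

*Step 1: the size of $X$.* Let $\theta'$ be an independent copy of $\theta$. Then $\theta\cdot\theta'/d=q_\beta+O(d^{-1/2})$ in every fixed $L^p$. Hence
$$|\mathbb E\Theta_j|^2=\mathbb E(\theta\cdot\theta'/d)^j=q_\beta^j+o(1).$$
By (F3) and (5),
$$\mathbb E|\Lambda|^2\le q_\beta^t+t^2q_\beta^{t-1}+\tfrac12t^4q_\beta^{t-2}+o(1)\le t^4q_\beta^{t-2}+o(1).$$
Jensen's inequality gives $\mathbb E|\Theta|^2\ge n_\beta^t$. Since $s_\beta=\mathbb E|\Theta|^2-\mathbb E|\Lambda|^2$, the bound on $s_\beta$ follows.

*Step 2: $|X|$ is concentrated.* We have
$$\|\nabla X\|\le\|\nabla\Theta\|+\|\mathbb E\nabla\Theta\|+\|\mathbb E\nabla^2\Theta\|\,|Z|.$$
By (5), $\mathbb E\|\nabla X\|^2=O(1/d)$. By (F2), $\operatorname{Var}|X|=O(1/d)$, and so
$$\mathbb E\big||X|-\sqrt{s_\beta}\big|=O(d^{-1/2}).$$

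*Step 3: $X$ is small in every direction.* For a unit vector $v$, the polynomial $v\cdot X$ has only Hermite degrees $n\ge3$. Taking three derivatives multiplies the squared norm of the degree-$n$ part by $n(n-1)(n-2)\ge1$. Therefore
$$\mathbb E(v\cdot X)^2\le\mathbb E|\nabla^3(v\cdot\Theta)|^2\le\mathbb E\|\nabla^3\Theta\|^2=O(d^{-3}).$$

*Step 4: a union bound.* Fix $F\in\mathcal F$. For a deterministic polynomial map $U:\mathbb R^d\to\mathbb R^m$ of degree at most 2, let
$$\Phi(A;\mu,R,U)=\mathbb E_ZF\big(AX+U(Z)\big).$$
Given $Z$, the vector $AX$ has the law of $|X|\zeta$. So Step 2 gives
$$\mathbb E_A\Phi=\mathbb E\,P_{s_\beta}F(U(Z))+O(d^{-1/2}).$$
By Step 3, $\Phi$ is $O(d^{-3/2})$-Lipschitz in $A$. By (F2),
$$\Pr_A\big(|\Phi-\mathbb E_A\Phi|>d^{-1/4}\big)\le2\exp\big(-\Omega(d^{5/2})\big).$$

The event $|A|\le d^t$ fails with probability at most $md^{-t}$. On this event, the coefficients of $A\Lambda$ are at most $d^b$ in absolute value, for a constant $b$. Restrict $U$ to maps whose coefficients obey this bound.

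The parameters $(\mu,R,U)$ consist of $O(d^2)$ real numbers of size $d^{O(1)}$. When $|A|\le d^t$, both $\Phi$ and $\mathbb E_A\Phi$ are $d^{O(1)}$-Lipschitz in them, because $X$ is a polynomial of fixed degree in $(\mu,R,Z)$. Thus a net of $\exp(O(d^2\log d))$ parameter values approximates both functions to within $1/d$.

Take a union bound over the net and apply the Borel–Cantelli lemma. Almost surely, $\Phi-\mathbb E_A\Phi\to0$ uniformly in the parameters. Because the convergence is uniform in $U$, we may now substitute $U=A\Lambda$. This proves part 2.

*Step 5: part 1.* Given $(\theta,z)$, the pair $(\chi(\theta),\chi(z))$ is Gaussian over the choice of $A$. Its covariance blocks are $\mathrm{Id}$ times
$$(|\theta|^2/d)^t,\qquad(\theta\cdot z/d)^t,\qquad(|z|^2/d)^t.$$
These converge in probability to $1$, $c_0^t$ and $1$. So the claimed convergence holds after averaging over $A$.

For standard Gaussian $\theta$,
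$$\|\mathbb E\Theta\Theta^T\|\le|\mathbb E\Theta\Theta^T|=\big(\mathbb E(\theta\cdot\theta'/d)^{2t}\big)^{1/2}=O(d^{-t/2}).$$
The expectation over $(\theta,z)$ of a bounded Lipschitz test function is therefore $O(d^{-t/4})$-Lipschitz in $A$. Apply (F2) and Borel–Cantelli to a countable convergence-determining family of such functions. ∎

### C.3 One Table

**Proof of Proposition 6.4.** Set
$$t=2+\lceil\ln k\rceil,\qquad c=(k+2)^{-t/2},\qquad\delta_1=2t^4(2/k)^{t-2},\qquad\delta_2=2t^4\varepsilon^{t-2},$$
$$m=\Big\lfloor\frac{0.02}{k\delta_1}\Big\rfloor,\qquad\kappa=\frac{40}{mc^2}.$$
For large $k$ we have $c^2\le\delta_1<1$, $\delta_2<1$, and $m\ge\max\{20,\ 0.01/(k\delta_1)\}$. Using $(k+2)^t\le4k^2(2k)^{t-2}$ and $2\sqrt2/100<e^{-3}$, we obtain
$$\begin{aligned}\sqrt m\,\kappa\delta_2&\le400\sqrt{k\delta_1}\,\delta_2\,(k+2)^t\\&\le1600\,(2t^4)^{3/2}k^{5/2}\big(2\sqrt2/100\big)^{t-2}\\&\le1600\,(2t^4)^{3/2}k^{-1/2}.\end{aligned}$$
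Fix $k$ large enough that, in addition,
$$\sqrt m\,\kappa\delta_2\le0.01.\tag{6}$$
From now on only $d$ tends to infinity.

Let $W(v)=(2-\delta_1)^{m/2}e^{-|v|^2/2}$ on $\mathbb R^m$. Then
$$P_sW\le P_sW(0)=\Big(\frac{2-\delta_1}{1+s}\Big)^{m/2}\le1\qquad\text{for }s\ge1-\delta_1.\tag{7}$$
Let $\gamma_m=N(0,\mathrm{Id}_m)$. Choose a compactly supported Lipschitz function $\psi\ge0$ such that $\psi\gamma_m$ is a probability measure within total variation $0.001$ of $N(0,(1+\kappa)\mathrm{Id})$.

Apply Lemma C.1 with $c_0=(k+2)^{-1/2}$, so that $c_0^t=c$. Let $\mathcal F$ consist of $W$, $\psi$, and a countable convergence-determining family. Writing $z=y/\sqrt{k+2}$, define
$$w(y)=\Big(1-\frac{0.01}k\Big)\,W(\chi(z))\;\mathbf 1\Big[\big||z|^2/d-1\big|\le d^{-1/4}\Big],\qquad\pi=\frac{\psi(\chi)\,\gamma}{N_d}.$$
The normalizing constant $N_d$ tends to 1 by Lemma C.1(1). The function $w$ is bounded uniformly in $d$.

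*Proof of (a).* For any $u$, if $y=u+\sqrt kZ$, then $z$ has law
$$\beta=N\Big(\frac u{\sqrt{k+2}},\ \frac k{k+2}\mathrm{Id}\Big).$$
The variable $|z|^2/d$ has mean $n_\beta$ and variance at most $4n_\beta/d$.

Suppose first that $|n_\beta-1|>2d^{-1/4}$. By Chebyshev's inequality, the indicator in $w$ has expectation at most
$$\frac{16\,n_\beta}{d\,(n_\beta-1)^2}=O(d^{-1/2}),$$
uniformly in $u$. So $P_kw(u)=o(1)$.

Otherwise $n_\beta=1+o(1)$ and $q_\beta=2/(k+2)+o(1)$. For large $d$, $\beta$ is admissible and $s_\beta\ge1-\delta_1$. Lemma C.1(2) and (7) give
$$P_kw(u)\le(1-0.01/k)(1+o(1)),$$
again uniformly in $u$. Hence $P_kw\le1$ for large $d$.

*Proof of (b).* Let $\theta\sim\gamma$ and $y=\theta+\sqrt{k+1}\,Z$. Then $(\theta,z)$ is as in Lemma C.1(1), and the indicator tends to 1 in probability. Thus
$$\int P_{k+1}w\,d\gamma\ \longrightarrow\ \Big(1-\frac{0.01}k\Big)\Big(1-\frac{\delta_1}2\Big)^{m/2}\ge1-\frac{0.01}k-\frac{m\delta_1}4\ge1-\frac{0.015}k.$$

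*Proof of (c).* By the same joint convergence,
$$\limsup_{d\to\infty}\int P_{k+1}w\,d\pi\le\int P_{1-c^2}W(cv)\,\psi(v)\,\gamma_m(dv).$$
By (7), $P_{1-c^2}W$ takes values in $[0,1]$. Replacing $\psi\gamma_m$ by $N(0,(1+\kappa)\mathrm{Id})$ bounds the right side by
$$0.001+\Big(\frac2{2+\kappa c^2}\Big)^{m/2}=0.001+\Big(1+\frac{20}m\Big)^{-m/2}\le0.001+2^{-10}.$$

*Proof of (d).* Take any sequence of mechanisms as in (d), one for each $d$. It suffices to show that the limit superior of their total variation distances is less than $0.02$.

Let $\theta\sim\gamma$. By (1), the posterior $\beta=\beta(\omega)$ is Gaussian with covariance $\Gamma=(\mathrm{Id}+C(\omega))^{-1}$. Hence
$$\operatorname{tr}\Gamma\ge d-\operatorname{tr}C(\omega)\ge(1-\varepsilon)d.$$
Also, $n_\beta=\mathbb E[|\theta|^2/d\mid\omega]$ has mean 1 and variance at most $2/d$. With probability $1-o(1)$ we therefore have $|n_\beta-1|\le d^{-1/4}$, and then $q_\beta\le\varepsilon+d^{-1/4}$. On this event, for large $d$, the posterior is admissible and $s_\beta\ge1-\delta_2$.

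On this event, use fresh randomness to define
$$V=U_\beta+\sqrt{s_\beta-(1-\delta_2)}\;\zeta.$$
Off the event, put $V=0$. By Lemma C.1(2), for each $F\in\mathcal F$,
$$\mathbb E[F(\chi(\theta))\mid\omega]-\mathbb E[P_{1-\delta_2}F(V)\mid\omega]\longrightarrow0\quad\text{in }L^1.\tag{8}$$

Take expectations in (8) and recall that $\chi(\theta)$ converges in law to $\gamma_m$. It follows that $V+\sqrt{1-\delta_2}\,\zeta'$ converges in law to $\gamma_m$, where $\zeta'$ is an independent standard Gaussian. Dividing characteristic functions shows that $V$ converges in law to $N(0,\delta_2\mathrm{Id})$.

The likelihood ratio of $\omega$ under $\pi$ relative to $\gamma$ is $\mathbb E[\psi(\chi(\theta))\mid\omega]/N_d$. By (8) with $F=\psi$ and Jensen's inequality, the limit superior of the total variation distance is at most
$$\tfrac12\,\mathbb E\big|P_{1-\delta_2}\psi(\sqrt{\delta_2}\,\zeta)-1\big|.$$
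This is the total variation distance between the images of $\psi\gamma_m$ and $\gamma_m$ under the channel $v\mapsto\sqrt{\delta_2}\,v+\sqrt{1-\delta_2}\,\zeta'$. By the choice of $\psi$, it is at most
$$0.001+\mathrm{TV}\big(N(0,(1+\kappa\delta_2)\mathrm{Id}),\ \gamma_m\big).$$
The relative entropy of the first Gaussian with respect to the second is at most $m(\kappa\delta_2)^2/4$. By Pinsker's inequality and (6), the last display is less than $0.01$. ∎

### C.4 All Tables

**Proof of Theorem 6.3.** Take $d,w,\pi$ from Proposition 6.4. By (a), Algorithm 1 with density $w$ and $L=k$ is a selector.

Under $\Pi_0$, draw $\theta_1,\dots,\theta_k$ independently from $\gamma$. Under $\Pi_i$, draw $\theta_i$ from $\pi$ instead. Let $\theta=(\theta_1,\dots,\theta_k)$ and set
$$x=b\mathbf 1+Q^\dagger\theta,$$
where $b$ is a constant chosen below. Since $Q\mathbf 1=0$, we have $Qx=\theta$. By Lemma 5.3, (b) and (c), the selector errs with probability at most $0.04$ under each $\Pi_i$.

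Now take a sequential procedure with budget $\lambda\rho$, where $\lambda=10^{-4}\sqrt k$. Let $C^{(i)}$ be the $i$-th diagonal block of $(Q^\dagger)^TC(\omega)Q^\dagger$. Here $D=2^{kd}$ and $QQ^T=(\rho D/d)\,\mathrm{Id}$. Therefore
$$\sum_{i=1}^k\operatorname{tr}C^{(i)}\le\|Q^\dagger\|^2\operatorname{tr}C(\omega)\le\frac d{\rho D}\cdot2\lambda\rho D=2\lambda d.\tag{9}$$

Fix $i$, and stop the procedure just before any query that would make $\operatorname{tr}C^{(i)}$ exceed $\varepsilon d$. Treat the other tables as part of its internal randomness and its transcript. The stopped procedure then has Gaussian likelihood in $\theta_i$, so (d) applies to it.

For a set $E$ of transcripts, apply (d) to the event that the procedure is not stopped and its transcript lies in $E$. This gives
$$\mathcal T_0(E)-\mathcal T_i(E)\le0.02+\mathcal T_0\big(\operatorname{tr}C^{(i)}>\varepsilon d\big).$$
Take the supremum over $E$, average over $i$, and use (9):
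$$\frac1k\sum_{i=1}^k\mathrm{TV}(\mathcal T_0,\mathcal T_i)\le0.02+\frac{2\lambda}{\varepsilon k}=0.04.$$

It remains to make the data nonnegative. Choose $b$ so large that $x\ge0$ with probability at least $0.995$ under every $\Pi_i$, and replace $x$ by 0 otherwise.

For integer counts, also round each coordinate down. Applying Lemma 3.2 along one coordinate at a time shows that this moves the output law of the selector, or of the procedure, by at most $D\sqrt{2\max(1,\lambda)\rho}$ in total variation. This is at most $0.005$ when $\rho$ is small enough.

After both changes, the selector succeeds with probability at least $0.95$, and the average distance is at most $0.06$. ∎
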